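\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Contracts versus Auctions for Repurchasing Computing Resources: A Tight Factor of $e^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Contracts versus Auctions for Repurchasing}
\institute{}
\maketitle

\begin{abstract}
A provider of leased computing resources can recover idle capacity by posting a contract, that is, a menu of quantities and payments, to clients whose unit valuations and capacities are both private. A contract is simpler than an auction, but it can neither randomize nor verify capacity. We determine the worst-case cost of this simplicity. Costs are linear, types are finite and independent across clients, and a client's valuation may be arbitrarily correlated with her capacity. When recovered resources are resold at a fixed price, deterministic contracts tailored to the clients' priors earn a $1/e^2$ fraction of the profit of the optimal Bayesian auction, even if the auction can randomize and can rule out overstated capacities. No larger fraction can be guaranteed. The guarantee holds for any number of resource kinds governed by a single valuation, and the matching instances use only one kind. When the provider is also penalized for missing a supply target, the same factor applies to its gain over doing nothing, up to an error exponentially small in the ratio of the target to the largest capacity. In contrast, the resource greedy contracts of earlier work guarantee no constant fraction.
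\end{abstract}

\section{Introduction}

Much of the hardware used for artificial intelligence is leased, and clients often lease more than they use. A provider can therefore be short of machines while many of its machines stand idle. Deng, Zheng, Sheng and Qin~\cite{deng} proposed to buy the idle resources back. In their model each client privately knows her valuation $v$ for a unit of resource and her idle capacity $c$. The provider posts a menu of quantities and payments, and each client picks an item that she is able to deliver.

They put this contract forward as an alternative to an auction, which raises a basic question: \emph{how much does the provider give up by using a contract?} An auction can let clients compete, and it can use lotteries. Lotteries are especially useful here, because a small chance of being asked for the whole reported capacity stops a client from overstating it. A contract can confirm a capacity only by buying it. Moreover, in other problems with two correlated private parameters, deterministic menus guarantee no positive fraction of the optimal revenue~\cite{hart}.

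The main contribution of this paper is an exact answer. We assume linear costs and finitely many types, drawn independently across clients. We make no regularity assumption and allow any correlation between $v$ and $c$. If recovered resources are resold at a fixed price, the worst-case ratio between the optimal auction and the best contracts is exactly $e^2\approx7.39$. Theorem~\ref{thm:upper} converts any mechanism into a random choice of one deterministic menu, which keeps in expectation a $1/e^2$ fraction of the profit from \emph{every type}. The conversion also works when $c$ is a vector of capacities for several resources, as long as the valuation is a single number. Theorem~\ref{thm:lower} gives instances with one resource on which no contract does asymptotically better.

The constant is the product of two separate losses. A mechanism with lotteries only has to give larger clients more \emph{utility}, whereas a menu also gives them larger \emph{quantities}. This costs a factor $e$, even when all capacities are nearly equal. The second loss appears when capacities span many scales. A generous offer to a small client is open to every larger client, so the provider must leave gaps in its menu. The best way to place the gaps uses a scale-invariant Poisson process and costs another factor $e$. Our lower bound forces both losses at once.

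We then return to the full objective of~\cite{deng}, which penalizes supply below a target $D$. The factor $e^2$ persists for the provider's gain over doing nothing, up to an error exponentially small in the ratio of $D$ to the largest capacity (Theorem~\ref{thm:market}). Clients with different priors may receive different contracts, and two contracts suffice for identical priors. Finally, the optimization in~\cite{deng} is restricted to \emph{resource greedy} contracts. We show that this restriction can cost a factor linear in the number of capacities (Proposition~\ref{prop:greedy}).

\section{Related Works}

With known capacities, a fixed resale price and one client, the problem has a single parameter and a posted price is optimal~\cite{myerson}. Two lines of research go beyond that case.

\textit{Mechanism Design with Private Capacities.}
Iyengar and Kumar~\cite{iyengar} and Malakhov and Vohra~\cite{malakhov} derived optimal auctions for agents who cannot overstate their capacity, under monotonicity conditions on the virtual values. Our benchmark is of this kind, with those conditions removed. Fiat et al.~\cite{fedex} solved the FedEx problem, in which a buyer has a private value and a private deadline, and found that lotteries are needed in general. Devanur et al.~\cite{single} extended the analysis to single-minded buyers. Devanur, Haghpanah and Psomas~\cite{dhp} studied buyers with private demands, who may also take more units than they need. They proved that deterministic prices are optimal when revenue curves are concave, and gave examples where lotteries do strictly better. Deng et al.~\cite{deng} introduced the repurchasing model and a mathematical program for resource greedy contracts.

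\textit{Deterministic versus Randomized Mechanisms.}
Briest et al.~\cite{briest} and Hart and Nisan~\cite{hart} showed that lotteries can multiply revenue by an unbounded factor when item values are correlated. Chawla, Malec and Sivan~\cite{cms} bounded the factor by $4$ for a unit-demand buyer with independent values; see also~\cite{gh} for multi-item auctions. Chawla et al.~\cite{ordered} obtained a factor $5.4$ for ordered items with correlated values, against the weaker benchmark of buy-many mechanisms. The logarithmic averaging in our Lemma~\ref{lem:threshold} is in the spirit of the price-scaling lemma of Chawla, Teng and Tzamos~\cite{buymany}. Our passage from one client to many uses the familiar idea of relaxing the supply constraint to hold in expectation~\cite{alaei,chms}.

To our knowledge, no constant bound was previously known for contracts with private capacities and arbitrary priors. The main new tools are the Poisson rounding of Lemma~\ref{lem:poisson} and the weights of Lemma~\ref{lem:bands}, which show that this rounding is optimal.

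\section{Preliminaries}

This section describes the market, the two classes of mechanisms, and the quantities to be compared.

\subsection{The Repurchasing Problem}

There are $n$ clients and $m$ kinds of resources. A bundle $x\in\R_+^m$ has a \emph{size} $|x|\ge0$, where $|\cdot|$ is any fixed nondecreasing function with $|0|=0$. For example, $|x|$ may be a weighted sum, or the number of complete servers that can be assembled from $x$. When $m=1$ we take $|x|=x$, which is the model of~\cite{deng}.

A \emph{type} is a pair $\gamma=(v,c)$ with $v\ge0$ and $c\in\R_+^m$. A client of this type can return any bundle $x\le c$. If she is paid $p$ for it, her utility is $p-v|x|$. Types lie in a finite set $\Gamma$, and $\bar c>0$ denotes the largest size of a capacity. Client $i$ draws her type independently from a prior $\Delta_i$ known to the provider.

Let $X$ be the total size returned and $P$ the total payment. The provider resells at a unit price $\alpha\ge0$ and pays a penalty $M\ge0$ for each unit by which $X$ falls short of a target $D>0$. Doing nothing gives utility $-MD$, so the provider's \emph{gain} over doing nothing is
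\[
G=\alpha X+M\min\{X,D\}-P .
\]

\subsection{Contracts and Auctions}

\begin{definition}[Contract]
A \emph{contract} assigns to each type $\gamma=(v,c)$ an item $(x_\gamma,p_\gamma)$ with $0\le x_\gamma\le c$, such that $p_\gamma-v|x_\gamma|\ge0$ and
\[
p_\gamma-v|x_\gamma|\ \ge\ p_{\gamma'}-v|x_{\gamma'}|\qquad\text{whenever }x_{\gamma'}\le c .
\]
It is a \emph{lot contract} if every $x_\gamma$ is either $0$ or the capacity of some type in $\Gamma$.
\end{definition}

Equivalently, the provider posts a finite menu, and the client takes a best item among those that fit her capacity, or declines.

\begin{definition}[Auction]\label{def:auction}
An \emph{auction} maps the reported types to random bundles and payments, and never asks a client for more than her reported capacity. When the others report truthfully, a client of type $(v,c)$ has nonnegative expected utility from the truth, and no higher expected utility from any report $(v',c')$ with $c'\le c$.
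\end{definition}

Nothing is required about overstated capacities. The definition therefore covers every Bayesian incentive compatible and individually rational mechanism, including those that verify capacity at no cost.

Our lower bound needs only a much weaker kind of mechanism. A \emph{lottery contract} is a one-client auction in which a report $(v,c)$ is asked at random for either $c$ or nothing, and a report that is never asked for anything is paid nothing. It needs no verification, because a client cannot sign for a delivery that she may be unable to make.

\subsection{Problem Formulation}

The program of~\cite{deng} applies the penalty to the expected supply. We call its objective, shifted by $MD$, the \emph{averaged gain}:
\[
\bar G=\alpha\,\E X+M\min\{\E X,D\}-\E P .
\]
Let $G^*$ be the supremum of $\bar G$ over all auctions. Since $\E G\le\bar G$, this number bounds the optimal auction under both objectives.

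The core of the problem is a single client and a fixed resale price $a$. The \emph{net value} of a type $(v,c)$ is $w=a-v$, and we also write the type as $(w,c)$. If she returns expected size $q$ for expected payment $p$, we call $T=aq-p$ her \emph{fee}. The provider's profit is then $T$, and her utility is $wq-T$. We write $\OPT(a)$ for the largest expected fee of a one-client auction. It is the value of a linear program in the variables $(q_\gamma,T_\gamma)$, so it is attained.

\section{The Loss of Contracts Relative to Auctions}

\subsection{A Guarantee for Every Prior}

\begin{theorem}[Rounding]\label{thm:upper}
Fix any $m$, any resale price $a$ and any one-client auction, with fees $T_\gamma$. There is a distribution over lot contracts under which the expected fee of every type $\gamma$ is at least $T_\gamma/e^2$. Consequently, for every prior, some lot contract earns at least $\OPT(a)/e^2$.
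\end{theorem}

The proof rests on two lemmas, one for each factor $e$. Let $q_\gamma$ be the expected size returned by type $\gamma$ in the auction, and let $c_\gamma$ be her capacity. For a capacity $c$ and $y>0$, define
\[
\theta_c(y)=\min\Big\{\frac{T_\gamma}{q_\gamma-y}\ :\ T_\gamma>0,\ c_\gamma\le c,\ q_\gamma>y\Big\},\qquad\min\emptyset=\infty .
\]
This is the least net value at which the reports with positive fee open to capacity $c$ are worth as much as an item of size $y$ with no fee. Clearly $\theta_{c'}\ge\theta_c$ when $c'\le c$, and $\theta_c(y)=\infty$ when $y\ge|c|$.

\begin{lemma}\label{lem:threshold}
Every type $(w,c)$ with fee $T>0$ satisfies
\[
\int_0^{|c|}\theta_c(y)\,\one\{\theta_c(y)\le ew\}\,dy\ \ge\ T .
\]
\end{lemma}

The proof is in Appendix~\ref{app:threshold}. Next, draw a Poisson process on $(0,\infty)$ with intensity $dt/t$. Its points cut the half-line into \emph{cells} $(t,t']$. Give each cell the \emph{mark}
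\[
y=t\,e^{1-t/t'} .
\]

\begin{lemma}\label{lem:poisson}
Fix $z>0$. Let $(t,t']$ be the cell containing $z$, and let $y$ be its mark. For every measurable $f\ge0$ that vanishes on $[z,\infty)$,
\[
\E\big[(z-t)f(y)\big]=\frac1e\int_0^z f(u)\,du .
\]
\end{lemma}

The proof is in Appendix~\ref{app:poisson}.

\begin{proof}[of Theorem~\ref{thm:upper}]
Draw the cells once. For each capacity $c$ occurring in $\Gamma$ with $|c|>0$, let $(t,t']$ be the cell containing $|c|$, let $y$ be its mark, and put $r_c=\theta_c(y)/e$. If $r_c$ is finite, offer the bundle $c$ at the fee
\[
(|c|-t)\,r_c .
\]
Also offer the empty bundle at fee $0$. All fees are nonnegative.

Consider a type $(w,c)$ with $w\ge r_c$. We claim that the bundle $c$ is a best item for her. It gives her utility
\[
wt+(|c|-t)(w-r_c)\ \ge\ wt .
\]
An item of size at most $t$ gives her at most $wt$. Any other item that fits is a bundle $c'\le c$ with $t<|c'|\le|c|$. It lies in the same cell, so $r_{c'}\ge r_c$, and it gives her
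\[
wt+(|c'|-t)(w-r_{c'})\ \le\ wt+(|c|-t)(w-r_c).
\]
This proves the claim. Assign each such type her own capacity, and assign every other type any best item that fits. The result is a lot contract.

For a type with $T_\gamma\le0$ there is nothing to prove. For a type $(w,c)$ with $T_\gamma>0$, Lemmas~\ref{lem:poisson} and~\ref{lem:threshold} show that the expected fee is at least
\[
\E\Big[(|c|-t)\,\frac{\theta_c(y)}{e}\,\one\{\theta_c(y)\le ew\}\Big]
=\frac1{e^2}\int_0^{|c|}\theta_c(u)\,\one\{\theta_c(u)\le ew\}\,du\ \ge\ \frac{T_\gamma}{e^2}.
\]
For the last statement, start from an optimal auction and take a draw of the cells whose profit under the prior is at least the average. \qed
\end{proof}

\subsection{A Matching Lower Bound}

\begin{theorem}[Tightness]\label{thm:lower}
For every $a>0$ and $\varepsilon>0$ there is a finite prior with $m=1$ on which a lottery contract earns a positive profit that is at least $e^2-\varepsilon$ times the profit of every contract.
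\end{theorem}

The theorem covers contracts with arbitrary quantities, not only lot contracts. Its proof needs three lemmas. The first supplies a building block that forces the first factor $e$.

\begin{definition}[Gadget]
A \emph{gadget} has finitely many ordered \emph{days} and finitely many \emph{entries} $(l,w,g)$, each with a day $l$, a value $w\in(0,1]$ and a weight $g>0$. Each day $l$ also has a finitely supported probability measure $\nu_l$ on $(0,1]$, such that $\int(s-p)^+d\nu_l(p)$ is nondecreasing in $l$ for every $s$. The \emph{lottery revenue} and the \emph{posted revenue} of the gadget are, respectively,
\[
\sum_{(l,w,g)}g\int_{(0,w]}p\,d\nu_l(p)
\qquad\text{and}\qquad
\sup_{\pi_1\ge\pi_2\ge\cdots\ge0}\ \sum_{(l,w,g)}g\,\pi_l\,\one\{\pi_l\le w\}.
\]
\end{definition}

In other words, a gadget is an instance of the FedEx problem~\cite{fedex} together with a randomized mechanism for it. Given $\delta\in(0,1)$, its \emph{copy at level $j$} is obtained by multiplying all values and atoms by $\delta^j$ and all weights by $\delta^{-j}$. This changes neither revenue. If $\delta$ is smaller than every value and atom of the gadget, then those of the copy lie in the \emph{window} $(\delta^{j+1},\delta^j]$.

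\begin{lemma}\label{lem:gadget}
For every $\varepsilon>0$ there is a gadget with posted revenue at most $1$ and lottery revenue at least $e-\varepsilon$.
\end{lemma}

The next lemma forces the second factor. Think of a provider who, at capacity $c_k$, either works in one price band $b_k$ or stays idle ($b_k=\infty$). It can charge only for the capacity added since it last worked in a lower band.

\begin{lemma}\label{lem:bands}
For every $\varepsilon>0$ there are numbers $0=c_0<c_1<\dots<c_N$ and weights $\omega_{i,k}>0$, for $1\le i\le k\le N$, with the following properties.
\begin{itemize}
\item[(i)] $\sum_{i\le k}(c_i-c_{i-1})\,\omega_{i,k}\ge e-\varepsilon$, the sum being over all pairs.
\item[(ii)] Let $b_k\in\{1,\dots,k\}\cup\{\infty\}$ for $k=1,\dots,N$. Let $t(k)$ be the largest $t<k$ with $b_t<b_k$, or $0$ if there is none. Then
\[
\sum_{k:\,b_k<\infty}\omega_{b_k,k}\,(c_k-c_{t(k)})\le1 .
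\]
\end{itemize}
\end{lemma}

The last lemma records what it means for a contract to be deterministic.

\begin{lemma}\label{lem:structure}
Let $m=1$ and let all net values be positive. For every contract there are nondecreasing right-continuous step functions $x_c:(0,\infty)\to[0,c]$, one for each $c>0$, such that:
\begin{itemize}
\item[(i)] the fee of type $(w,c)$ is at most $T_c(w):=\int_{(0,w]}s\,dx_c(s)$;
\item[(ii)] for $c<c'$ and every $s$, either $x_{c'}(s)=x_c(s)$ or $x_{c'}(s)>c$.
\end{itemize}
\end{lemma}

These lemmas are proved in Appendices~\ref{app:gadget}--\ref{app:structure}.

\begin{proof}[of Theorem~\ref{thm:lower}]
By scaling, let $a=1$. Fix a small $\varepsilon'>0$. Take a gadget from Lemma~\ref{lem:gadget} and numbers $N,c_k,\omega_{i,k}$ from Lemma~\ref{lem:bands}, both for $\varepsilon'$. Let $A$ be the total weight of the gadget, and let $\Omega=\sum\omega_{i,k}$. We use three more parameters: a large integer $R$, a number $\delta>0$ smaller than every value and atom of the gadget, and a number $\zeta>0$ smaller than every $c_k-c_{k-1}$.

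\smallskip\noindent\textbf{Step 1: The instance.}
Arrange days into \emph{phases} $k=1,\dots,N$. Each phase has $R$ \emph{rounds}, and each round has as many days as the gadget. Give the days of phase $k$ strictly increasing capacities in $(c_k,c_k+\zeta]$. We identify a day with its capacity.

For each $i\le k$, place in round $r$ of phase $k$ a copy of the gadget at level
\[
(N-i)NR+(k-1)R+(r-1),
\]
with its weights multiplied further by $\omega_{i,k}/R$. We call $i$ the \emph{index} of the copy. All copies have disjoint windows. The windows of index $i$ move down from each round to the next, and they all lie in the \emph{band}
\[
B_i=\big(\delta^{(N-i+1)NR},\ \delta^{(N-i)NR}\big].
\]
Bands with larger indices lie higher.

An entry of value $w$ on day $c$ becomes a type with net value $w$ and capacity $c$. Its valuation $1-w$ is nonnegative. The prior is proportional to the weights. We leave the weights unnormalized, which does not affect ratios.

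\smallskip\noindent\textbf{Step 2: A lottery contract.}
On a day $c$ of phase $k$, let $\nu^c$ be the sum over $i\le k$ of $c_i-c_{i-1}$ times that day's measure in the copy of index $i$. Its total mass is $c_k<c$. Ask a report $(w,c)$ for the quantity $c$ with probability $\nu^c((0,w])/c$, and charge the fee $\int_{(0,w]}p\,d\nu^c$.

The truth gives utility $U_c(w)=\int(w-p)^+d\nu^c\ge0$. A report $(s,c')$ gives $\int_{(0,s]}(w-p)\,d\nu^{c'}\le U_{c'}(w)$. So it suffices to check that $U_c(w)$ is nondecreasing from day to day. Within a round this is the defining property of a gadget. Between rounds, the mass of each index moves to a lower window, and a new index only adds mass. Hence this is a lottery contract. By Lemma~\ref{lem:gadget} and Lemma~\ref{lem:bands}(i), it earns at least $(e-\varepsilon')^2$.

\smallskip\noindent\textbf{Step 3: Decomposing an arbitrary contract.}
Apply Lemma~\ref{lem:structure}. For a day $c$ of phase $k$, define its \emph{price}
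\[
\pi_c=\inf\{s>0:\ x_c(s)>c_k\}\in[0,\infty].
\]
By Lemma~\ref{lem:structure}(ii), $x_c$ is nondecreasing in $c$, so prices are nonincreasing within a phase. Also, $x_c(s)=x_{c_k}(s)$ for $s<\pi_c$. From $\pi_c$ onward, $x_c$ lies in $(c_k,c_k+\zeta]$. Writing $h_k(\pi)=c_k-x_{c_k}(\pi-)$, we get
\begin{equation}\label{eq:split}
T_c(w)\ \le\ T_{c_k}(w)+h_k(\pi_c)\,\pi_c\,\one\{\pi_c\le w\}+\zeta w ,
\end{equation}
where the middle term is $0$ if $\pi_c\in\{0,\infty\}$.

We sum the three terms over all weighted types, using the following observation. Under a nonincreasing sequence of prices, a copy of index $i$ in phase $k$ yields
\begin{itemize}
\item nothing on days when the price is above its window;
\item at most $\omega_{i,k}/R$ in total on days when the price is inside its window;
\item at most $\delta A\omega_{i,k}/R$ in total on days when the price is below its window.
\end{itemize}

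The last term of~\eqref{eq:split} contributes at most $\zeta A\Omega$. The first term is a mixture, of total mass at most $c_N$, of prices that stay constant throughout the phase. A constant price lies in at most one window. So the first term contributes at most $Nc_N\Omega(1/R+\delta A)$ over all phases. In the middle term, prices below a copy's window contribute at most $c_N\delta A\Omega$ in total.

\smallskip\noindent\textbf{Step 4: Prices inside the windows.}
Say that phase $k$ \emph{visits} $B_i$, where $i\le k$, if $\pi_c\in B_i$ on some day $c$ of the phase. In that case, let $h_{i,k}$ be the largest value of $h_k(\pi_c)$ over such days. Let $b_k$ be a visited index that maximizes $\omega_{i,k}h_{i,k}$, or $\infty$ if there is none.

Prices are monotone within the phase. So there are at most $R+N$ pairs of a round and a band such that the price lies in that band on some day of that round. The remaining contribution of phase $k$ is therefore at most
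\[
(1+N/R)\,\omega_{b_k,k}\,h_{b_k,k},
\]
and it is zero if $b_k=\infty$.

We claim that $h_{b_k,k}\le c_k-c_{t(k)}$. This is clear if $t(k)=0$. Otherwise, some day $c$ of phase $t(k)$ has a positive price $\pi_c$ strictly below the band $B_{b_k}$. For every $\pi\in B_{b_k}$,
\[
x_{c_k}(\pi-)\ \ge\ x_{c_k}(\pi_c)\ \ge\ x_c(\pi_c)\ >\ c_{t(k)},
\]
which proves the claim. By Lemma~\ref{lem:bands}(ii), the remaining contributions sum to at most $1+N/R$.

Altogether, every contract earns at most $1+O(1/R+\delta+\zeta)$, where the implied constant depends only on $N,c_N,A$ and $\Omega$. Choosing first $\varepsilon'$ and then $1/R,\delta,\zeta$ small enough completes the proof. \qed
\end{proof}

\subsection{Contract Design for the Whole Market}

Let $\OPT_i(a)$ denote $\OPT(a)$ for the prior $\Delta_i$. Averaging an auction over the types of the other clients gives a one-client auction for client $i$. Moreover, $M\min\{z,D\}\le\mu z+(M-\mu)D$ for all $z\ge0$ and $\mu\in[0,M]$. Hence
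\begin{equation}\label{eq:lagrange}
G^*\ \le\ (M-\mu)D+\sum_{i=1}^n\OPT_i(\alpha+\mu)\qquad\text{for every }\mu\in[0,M].
\end{equation}

\subsubsection{Scenario: $M=0$.}
By~\eqref{eq:lagrange} and Theorem~\ref{thm:upper}, offering each client a suitable lot contract earns at least $G^*/e^2$. For identical priors, one broadcast contract suffices. By Theorem~\ref{thm:lower}, the worst-case ratio is exactly $e^2$ for every $n$ and every $\alpha>0$.

\subsubsection{Scenario: $M>0$.}
The penalty now ties the clients together, and the provider must avoid paying for many units beyond the target.

\begin{theorem}[Shortfall Penalty]\label{thm:market}
Let $M>0$ and $\kappa=D/\bar c$. There is a lot contract for each client, with at most two distinct contracts if the priors are identical, such that the following hold.
\begin{itemize}
\item[(a)] If $\bar c\le(1-e^{-2})D$, offering the contracts simultaneously gives $\bar G\ge G^*/e^2$.
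\item[(b)] Offering them simultaneously gives $\E G\ge G^*/e^2-M\bar c\,e^{5-\kappa}$.
\item[(c)] Offering them one at a time, with a suitable stopping rule, gives $\E G\ge(1-e^{9-\kappa})\,G^*/e^2$.
\end{itemize}
The constant $e^2$ cannot be lowered in any of these statements, even for arbitrarily large $\kappa$.
\end{theorem}

\begin{proof}
Let $\phi_i(a)\ge0$ be the best profit of a lot contract for client $i$ at resale price $a$. Lot contracts have finitely many allocation rules. For each implementable rule, the least expected payment is attained, since it solves a linear program. So $\phi_i$ is a maximum of finitely many affine functions, whose slopes are expected supplies. Let $\mu\in[0,M]$ minimize
\[
\Psi(\mu)=(M-\mu)D/e^2+\sum_i\phi_i(\alpha+\mu).
\]
By~\eqref{eq:lagrange} and Theorem~\ref{thm:upper}, $\Psi(\mu)\ge G^*/e^2$.

For each prior, fix two contracts that are optimal at price $\alpha+\mu$: a \emph{low} one with the least expected supply, and a \emph{high} one with the greatest. Consider the one-sided derivatives of $\Psi$ at its minimizer. If $\mu>0$, the low contracts supply at most $D/e^2$ in expectation. If $\mu<M$, the high contracts supply at least $D/e^2$.

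We choose the contracts and a set $S$ of clients as follows.
\begin{itemize}
\item If $\mu=M$, use the low contracts, and let $S$ contain everyone.
\item If $0<\mu<M$, switch clients one by one from low to high until the expected supply first reaches $D/e^2$. Let $S$ contain everyone.
\item If $\mu=0$, use the high contracts. Let $S$ be the shortest initial segment of clients whose expected supply reaches $D/e^2$.
\end{itemize}
In every case, the supply $X_S$ of the clients in $S$ satisfies
\[
\E X_S\le D/e^2+\bar c\qquad\text{and}\qquad(M-\mu)\,\E X_S\ge(M-\mu)D/e^2 .
\]
Since either $X_S=X$ or $\mu=0$, we also have
\begin{equation}\label{eq:gain}
G\ \ge\ \big[(\alpha+\mu)X-P\big]+(M-\mu)X_S-M(X_S-D)^+ .
\end{equation}
The first two terms have total expectation at least $\Psi(\mu)$. Inequality~\eqref{eq:gain} also holds for $\bar G$, with $X,X_S,P$ replaced by their means. Under the hypothesis of (a), its last term then vanishes. This proves (a).

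The variable $Y=X_S/\bar c$ is a sum of independent variables in $[0,1]$. Therefore
\[
\E e^{2Y}\le e^{(e^2-1)\E Y}\le e^{\kappa+e^2-1}.
\]
Using $z^+\le e^{2z-1}/2$, we obtain $\E(Y-\kappa)^+\le e^{5-\kappa}$, which proves (b). Markov's inequality also gives $\beta:=\Pr[X_S>D-\bar c]\le e^{9-\kappa}$.

For (c), assume $\kappa>9$, since otherwise the provider can stop at once. If $\mu>0$, stop as soon as the collected size exceeds $D-\bar c$. The total then never exceeds $D$, so each unit is worth $\alpha+M$. Each client is reached with probability at least $1-\beta$, independently of her type, and her expected contribution is nonnegative. Hence $\E G\ge(1-\beta)\Psi(\mu)$.

If $\mu=0$, never stop. Count the supply of a client in $S$ only if the earlier clients supplied at most $D-\bar c$. The counted supply is at most $D$, so $\E\min\{X,D\}\ge(1-\beta)\E X_S$, and the same bound follows.

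Finally, if $D\ge n\bar c$, the gain equals $(\alpha+M)X-P$. Giving every client the prior of Theorem~\ref{thm:lower} for $a=\alpha+M$, and letting $D$ grow, proves tightness. \qed
\end{proof}

\subsection{Resource Greedy Contracts}

Let $m=1$, and let $\Gamma$ consist of all pairs from a set of valuations and a set of capacities. Following~\cite{deng}, a contract is \emph{resource greedy} if $x_{(v,c)}\le x_{(v,c')}$ whenever $c<c'$, with strict inequality only when $x_{(v,c)}=c$. Lot contracts need not have this property, because a client may decline an offer that she would accept if her capacity were larger. The constant guarantee depends on this freedom.

\begin{proposition}\label{prop:greedy}
For every $L$ there is an instance with one client, $M=0$, $L$ valuations and $L$ capacities, on which a lot contract earns at least $3L/20$ times as much as every resource greedy contract.
\end{proposition}

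The proof is in Appendix~\ref{app:greedy}. In particular, incentive compatibility does not imply resource greediness, contrary to one direction of the equivalence lemma in~\cite{deng}. The program of that paper optimizes over a proper subclass of contracts.

\section{Conclusion}

For linear costs, finite independent types and a fixed resale price, deterministic repurchasing contracts lose exactly a factor $e^2$ against the optimal auction in the worst case. The guarantee does not depend on the correlation between valuation and capacity, the number of types, or the number of resource kinds. It survives a shortfall penalty when each client is small relative to the target.

Our results do not cover a single broadcast contract for clients with different priors, and they give no multiplicative guarantee under the realized penalty when one client can supply a large part of the target. These cases, continuous types, and valuations that differ across resource kinds are left for future work.

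\appendix

\section{Omitted Proof of Lemma~\ref{lem:threshold}}\label{app:threshold}

\begin{proof}
Let $(q,T)$ be the expected size and the fee of the type $(w,c)$. Individual rationality and $T>0$ give $w>0$. Let $\mathcal M$ consist of $(0,0)$ and all pairs $(q_\gamma,T_\gamma)$ with $T_\gamma>0$ and $c_\gamma\le c$. Define
\[
F(s)=\max_{(q',T')\in\mathcal M}\big(q'-T'/s\big),\qquad s>0 .
\]
The function $F$ is continuous, nonnegative and nondecreasing, and $\theta_c(y)$ is the least $s$ with $F(s)\ge y$.

By Definition~\ref{def:auction}, the pair $(q,T)$ attains the maximum at $s=w$. Suppose $(q',T')$ attains it at some $s>w$. Then
\[
w(q'-q)\ \le\ T'-T\ \le\ s(q'-q),
\]
so $q'\ge q$ and $T'\ge T$. Hence $F'(s)\ge T/s^2$ at all but finitely many $s>w$. In particular, $F$ is strictly increasing on $[w,\infty)$, and $\theta_c(F(s))=s$ for $s>w$. The substitution $y=F(s)$ gives
\[
\int_{F(w)}^{F(ew)}\theta_c(y)\,dy=\int_w^{ew}sF'(s)\,ds\ \ge\ T\int_w^{ew}\frac{ds}s=T .
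\]
The range of integration lies in $[0,|c|]$, and $\theta_c\le ew$ on it. \qed
\end{proof}

\section{Omitted Proof of Lemma~\ref{lem:poisson}}\label{app:poisson}

\begin{proof}
An interval $(t_1,t_2)$ contains no point of the process with probability $t_1/t_2$. Thus $t$ is uniform on $(0,z)$ and, independently, $t'$ has density $z/t'^2$ on $(z,\infty)$. Put $\sigma=1-t/t'\in(0,1)$, so that $y=te^{\sigma}$. The joint law is
\[
\frac{dt\,dt'}{t'^2}=\frac{dt\,d\sigma}{t}=\frac{dy\,d\sigma}{y}.
\]

Fix $y<z$. The condition $t<z$ then holds automatically, and $t'>z$ is equivalent to $(1-\sigma)e^\sigma<y/z$. The function $(1-\sigma)e^\sigma$ decreases from $1$ to $0$ on $[0,1]$. So the condition is $\sigma>\sigma_0$, where $(1-\sigma_0)e^{\sigma_0}=y/z$. The coefficient of $f(y)\,dy$ in the expectation is therefore
\[
\frac1y\int_{\sigma_0}^1\big(z-ye^{-\sigma}\big)\,d\sigma
=\frac zy(1-\sigma_0)-e^{-\sigma_0}+\frac1e=\frac1e .
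\]
This proves the lemma. \qed
\end{proof}

\section{Omitted Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}

\begin{proof}
Let $\rho^*$ be the supremum of the lottery revenue over gadgets with posted revenue at most $1$. We may assume that $\rho^*$ is finite. Take such a gadget, with lottery revenue $\rho$. Fix an integer $K\ge2$ and a number $\delta>0$ smaller than all values and atoms of the gadget.

We build a new gadget from consecutive \emph{stages} $u=1,\dots,K$. Stage $u$ consists of the copy of the old gadget at level $u$, together with one \emph{extra} entry on its first day, of value $u$ and weight $e\ln(1+1/u)$. The measure of a day in stage $u$ puts mass $1/u$ at
\[
p_u=\delta+(1-\delta)u\ \le\ u,
\]
and distributes the remaining mass $1-1/u$ according to that day's measure in the copy. Values and atoms now range up to $K$. Dividing them by $K$ and multiplying the weights by $K$ restores the normalization and changes neither revenue.

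\smallskip\noindent\textbf{Monotonicity.}
The function $\int(s-p)^+d\nu_l$ is nondecreasing in $l$ within each stage. When we pass from stage $u$ to stage $u+1$, the mass in the copy moves to a lower window. Of the mass $1/u$ at $p_u$, an amount $1/(u+1)$ moves to $p_{u+1}$, and the rest moves to prices at most $\delta$. Since $p_u=(u\,p_{u+1}+\delta)/(u+1)$, convexity gives
\[
\frac{(s-p_u)^+}{u}\ \le\ \frac{(s-p_{u+1})^+}{u+1}+\frac{(s-\delta)^+}{u(u+1)} .
\]
So the function does not decrease between stages either.

\smallskip\noindent\textbf{Lottery revenue.}
Each extra entry pays at least $p_u/u\ge1-\delta$. With $H_K=\sum_{u\le K}1/u$, the lottery revenue is at least
\[
(1-\delta)\,e\ln(K+1)+(K-H_K)\,\rho .
\]

\noindent\textbf{Posted revenue.}
Fix a nonincreasing price sequence. Let $\lambda$ be the last stage whose first price exceeds $\delta$, or $0$ if there is none. Copies before stage $\lambda$ yield nothing, so all copies together yield at most $K-\lambda+1$. Extra entries after stage $\lambda$ yield at most $\delta e\ln(K+1)$.

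Among the other extra entries, let $u_0$ be the first whose price is at most its value, if there is one. It and all later ones pay at most $u_0$. Using $e\ln z\le z$, they yield at most
\[
u_0\,e\ln\frac{\lambda+1}{u_0}\ \le\ \lambda+1 .
\]
The posted revenue is thus at most $K+2+\delta e\ln(K+1)$.

\smallskip
Divide the weights by this bound, and let $\delta\to0$ and then $\rho\to\rho^*$. We obtain
\[
(K+2)\rho^*\ \ge\ e\ln(K+1)+(K-H_K)\rho^* .
\]
Hence $\rho^*\ge e\ln(K+1)/(H_K+2)$, which tends to $e$ as $K\to\infty$. \qed
\end{proof}

\section{Omitted Proof of Lemma~\ref{lem:bands}}\label{app:bands}

\begin{proof}
For $u\ge1$, define $\sigma(u)\in[0,1)$ by $(1-\sigma)e^\sigma=1/u$, and let $\Phi(u)=e^{\sigma(u)}$. Both functions are continuous and increasing, with $\Phi(1)=1$ and $\Phi(\infty)=e$. Differentiating the defining equation, and using $1/\Phi=u(1-\sigma)$, gives
\begin{equation}\label{eq:phi}
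d\Phi=\frac{du}{\sigma u^2}\qquad\text{and}\qquad\Big(u-\frac1\Phi\Big)\,d\Phi=\frac{du}u .
\end{equation}
Fix a small $\eta>0$. Put $c_k=e^{k\eta}$ for $k\ge1$, and $u_d=e^{d\eta}$ for $d\ge0$. Define
\[
\varphi_0=1,\qquad\varphi_d=\Phi(u_{d+1})-\Phi(u_d)\quad(d\ge1),\qquad\omega_{i,k}=\varphi_{k-i}/c_i .
\]
We show that the sum in (ii) is at most $N\eta+2$ for these weights, and normalize at the end.

\smallskip\noindent\textbf{Monotonicity.}
For $d\ge1$, equation~\eqref{eq:phi} gives
\[
u_d\varphi_d=\int_1^{e^\eta}\frac{dr}{r^2\,\sigma(u_dr)},
\]
which decreases in $d$. For small $\eta$ we also have $u_1\varphi_1\le1=u_0\varphi_0$. Hence $\omega_{i,k}=u_{k-i}\varphi_{k-i}/c_k$ is nondecreasing in $i$.

\smallskip\noindent\textbf{Property (ii).}
Call $k$ \emph{idle} if $b_k=\infty$. Group the other indices by the value of $t(k)$. Consider a nonempty group $I$ with common value $t$, and let $y$ be the first index after $t$ that is not idle. By the definition of $t(k)$, every $k\in I$ satisfies $k\ge y$ and $b_k\le b_y\le y$. It follows that $y$ itself belongs to $I$.

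Put $\xi=c_t/c_y\in[0,1)$. By monotonicity, the term of $k=y+d\in I$ is at most
\[
\omega_{y,k}(c_k-c_t)=\varphi_d\,(u_d-\xi).
\]
For $d=0$ this equals $1-\xi$. For $d\ge1$, equation~\eqref{eq:phi} bounds it by
\[
\int_{u_d}^{u_{d+1}}(u-\xi)\,d\Phi=\eta+\int_{u_d}^{u_{d+1}}\Big(\frac1\Phi-\xi\Big)\,d\Phi .
\]
The group therefore contributes at most
\[
(|I|-1)\,\eta+(1-\xi)+\int_1^e\Big(\frac1z-\xi\Big)^+dz .
\]
If $t=0$, then $\xi=0$, and this is at most $|I|\eta+2$. If $t\ge1$, the integral is at most $\ln(1/\xi)-1+\xi$, and $\ln(1/\xi)=(y-t)\eta$. The contribution is then at most $(|I|+y-t-1)\eta$.

Here $y-t-1$ is the length of the run of idle indices that follows the non-idle index $t$. Different groups have disjoint runs. So the sum over all groups is at most $N\eta+2$.

\smallskip\noindent\textbf{Property (i).}
We have $(c_i-c_{i-1})\omega_{i,k}\ge(1-e^{-\eta})\varphi_{k-i}$ and $\sum_{d\ge0}\varphi_d=1+e-\Phi(e^\eta)$. Consequently,
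\[
\liminf_{N\to\infty}\ \frac{\sum_{i\le k}(c_i-c_{i-1})\,\omega_{i,k}}{N\eta+2}\ \ge\ \frac{1-e^{-\eta}}{\eta}\,\big(1+e-\Phi(e^\eta)\big).
\]
The right side tends to $e$ as $\eta\to0$. Choose $\eta$ small and then $N$ large, and divide all weights by $N\eta+2$. \qed
\end{proof}

\section{Omitted Proof of Lemma~\ref{lem:structure}}\label{app:structure}

\begin{proof}
Take the items of the contract, delete those with negative fee, and add $(0,0)$. Among the items $(x,T)$ of this finite menu with $x\le c$, consider those that maximize $sx-T$. Let $x_c(s)$ be the largest of their quantities.

The function $x_c$ is the right derivative of a convex piecewise linear function, so it is a nondecreasing right-continuous step function. For small $s>0$ the chosen fee is zero. At a jump point $s$, the client is indifferent between the old and the new item, so the fee rises by $s$ times the rise in quantity. The chosen fee at $w$ therefore equals $T_c(w)$, which is nonnegative.

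If a type's original fee was negative, (i) is immediate. Otherwise her original item is still a maximizer. Since $w>0$, the maximizer with the largest quantity has the largest fee, and (i) follows.

For (ii), suppose $x_{c'}(s)\le c$. The item chosen at capacity $c'$ is then available at capacity $c$, where the set of available items is smaller. So it is chosen there too. \qed
\end{proof}

\section{Omitted Proof of Proposition~\ref{prop:greedy}}\label{app:greedy}

\begin{proof}
Let $\alpha=1$, and take net values $w_j=2^{-j}$ and capacities $c_j=4^j$ for $j=1,\dots,L$. Give the type $(w_j,c_j)$ weight $2^{-j}$, and give all other pairs weight zero.

Offer each quantity $c_j$ at the fee $2^{j-1}$. Type $(w_j,c_j)$ gets utility $2^{j-1}$ from the quantity $c_j$, and at most $w_jc_{j-1}=2^{j-2}$ from any smaller one. This lot contract therefore has weighted profit $L/2$.

Now take any resource greedy contract. Let $J$ be the largest $j$ for which $(w_j,c_j)$ returns all of $c_j$, or $0$ if there is none.

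\smallskip\noindent\textbf{Case 1: $j\le J$.}
By greediness, the type $(w_J,c_j)$ returns $c_j$. By individual rationality, her fee is at most $w_Jc_j$. Type $(w_j,c_j)$ could take that item, and she cannot return more, so her own fee is also at most $w_Jc_j$. These types contribute at most $\sum_{j\le J}2^{j-J}\le2$.

\smallskip\noindent\textbf{Case 2: $j>J$.}
Type $(w_{J+1},c_{J+1})$ returns some $x<c_{J+1}$. By greediness, the type $(w_{J+1},c_j)$ returns the same $x$. At a fixed capacity, incentive compatibility makes the quantity nondecreasing in the net value, so $(w_j,c_j)$ returns at most $x$. Her fee is thus at most $w_jc_{J+1}$. These types contribute at most $\sum_{j>J}4^{J+1-j}\le4/3$.

\smallskip
The greedy contract earns at most $10/3$, and the ratio is at least $3L/20$. \qed
\end{proof}

\end{document}
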